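# Multistep Frank-Wolfe Methods Do Accelerate, on Generic Semialgebraic Problems and on Polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous time Frank-Wolfe flow can converge at any polynomial rate, but its standard discretizations cannot, and it has been suggested that no multistep scheme closes this gap. We close it for two broad classes of problems, using explicit schemes whose coefficients are all fixed in advance. The schemes see only the Frank-Wolfe atom at each query point, and form only convex combinations.

Let $K$ count oracle calls, and let $\omega$ be any nondecreasing function tending to infinity. Our first scheme is a Runge-Kutta method with a growing number of stages and a constant number of stored vectors. For every compact convex semialgebraic set, every convex $C^2$ objective, and almost every linear perturbation of that objective, its current iterate has error at most $\exp(-\sqrt K/\omega(K))$ for all large $K$. Our second scheme reuses old atoms. On every polytope, for objectives $h(Ax)+b^Tx$ with $h$ smooth and strongly convex, it attains $\exp(-K/\omega(K))$ for all large $K$, without genericity or strict complementarity. Here $\omega$ cannot be bounded, and the vanilla method can be held to $\Omega(1/K^2)$ whatever its step sizes. The guarantees are asymptotic, with large problem-dependent thresholds.

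## 1 Introduction

The Frank-Wolfe method (Frank & Wolfe, 1956; Jaggi, 2013) minimizes a smooth convex function $f$ over a compact convex set $\mathcal D\subset\mathbb R^n$ without projections. Write
$$S(g)=\operatorname*{argmin}_{s\in\mathcal D}g^Ts .$$
At a point $x$, the *linear minimization oracle* returns an *atom* $\mathrm{LMO}(x)\in S(\nabla f(x))$. The method iterates
$$x^{(k+1)}=(1-\gamma^{(k)})x^{(k)}+\gamma^{(k)}\mathrm{LMO}(x^{(k)}),\tag{FW}$$
and its standard guarantee is $O(1/k)$.

**Continuous-time Frank-Wolfe.** The iteration (FW) is Euler's method for
$$\dot x(t)\in\gamma(t)\big(S(\nabla f(x(t)))-x(t)\big).\tag{FWFlow}$$
With $\gamma(t)=c/(c+t)$, this flow has error $O(t^{-c})$, and $c$ may be arbitrarily large (Jaćimović & Geary, 1999; Chen, Lee & Sun, 2021). Chen, Lee and Sun asked whether a better integrator inherits this speed. They argued that it does not, through a lower bound for fixed Runge-Kutta (RK) tableaux with step size $c/(c+k)$. Chen & Sun (2023) later reported a local rate of up to $O(k^{-3/2})$ by averaging atoms.

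**Predetermined coefficients.** Open-loop step sizes give $O(1/k^2)$ on polytopes under strong convexity and strict complementarity (Bach, 2021; Wirth, Kerdreux & Pokutta, 2023). Higher orders are available on strongly convex sets when the gradient stays away from zero (Wirth, Peña & Pokutta, 2023), and $o(1/k)$ holds under a local condition on the set (Pokutta, 2026). We know of no earlier guarantee beyond $O(1/k^2)$, with predetermined coefficients, for solutions that are not extreme points. Such solutions are the ones that cause zig-zagging.

**Adaptive methods.** Linear rates are known when the method may inspect the problem. Examples are active-set methods on polytopes (Lacoste-Julien & Jaggi, 2015; Garber & Hazan, 2016) and specialized methods on the spectrahedron (Garber, 2025; 2026). Cutting-plane methods achieve them on all convex sets, by storing oracle answers and choosing arbitrary oracle directions (Halbey, Welzel & Pokutta, 2027). None of these is a fixed discretization of the flow.

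**Multistep methods.** At distance $r$ from a regular solution, the flow slides along a set on which the oracle is multivalued. Its velocity there is $O(r)$, while a single evaluation of the vector field typically has size of order one. We use $O(\log(1/r))$ stages with geometrically shrinking weights to recover a velocity of the right size, and then take one long step. This leads to three conclusions.

- *(Positive result.)* One explicit RK method converges faster than every polynomial on almost every linear perturbation of every convex $C^2$ problem over a semialgebraic set (Corollary 5.2). It also does so for least squares over the nuclear norm ball, when the solution is unique and strictly complementary.
- *(Positive result.)* On every polytope, for $f(x)=h(Ax)+b^Tx$ with $h$ smooth and strongly convex, one multistep method attains any prescribed subexponential rate $\exp(-K/\omega(K))$. With a small enough fixed parameter it converges linearly, apart from at most $n$ exceptional steps (Theorem 5.3 and Corollary 5.4).
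- *(Negative result.)* On the same class, no step size rule lets (FW) beat $1/k^2$. Exceptional steps are unavoidable, and no predetermined method has a problem-independent linear rate (Section 5.3).

Our tableaux change from step to step and their size grows, so they lie outside the scope of the lower bound of Chen, Lee and Sun.

**Earlier ideas that we use.** Minimizing over a contracted copy of $\mathcal D$ is the contracting-point step of Doikov & Nesterov (2023). Following many short steps with a long one is the principle of projective integration (Gear & Kevrekidis, 2003). Geometric step decay is classical for sharp problems (Goffin, 1977). Davis & Jiang (2025) exploit a similar smooth/sharp structure in an adaptive subgradient method. Our genericity argument follows Bolte, Daniilidis & Lewis (2011) and Drusvyatskiy, Ioffe & Lewis (2016). Our treatment of degeneracy is inspired by lexicographic perturbation (Charnes, 1952).

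## 2 The Frank-Wolfe method

Throughout, $f:\mathbb R^n\to\mathbb R$ is convex with locally Lipschitz gradient. We write $x^*$ for a minimizer over $\mathcal D$, $f^*=f(x^*)$ and $g^*=\nabla f(x^*)$. Norms are Euclidean and balls are closed. The oracle is exact, and returns a vertex when $\mathcal D$ is a polytope. It may break ties arbitrarily, and differently at each call.

**Predetermined methods.** We call a method *predetermined* if every query point and every iterate is a convex combination of the starting point and earlier atoms, with coefficients that depend on neither the problem nor the oracle's answers. Such a method stays feasible, commutes with affine maps, and never reads a function value or a gradient entry.

Each atom equals its query point plus a value of the field $\mathrm{LMO}(x)-x$. A predetermined method is therefore an explicit multistep RK scheme for (FWFlow). It is an ordinary RK method if each step uses only the current iterate and that step's own atoms. The *error after $K$ calls* is $f-f^*$ at the last completed iterate.

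**Normalization.** In the analysis we translate and rescale so that $x^*=0$, $f^*=0$ and $\operatorname{diam}\mathcal D\le1$. Let $L\ge1$ be a Lipschitz constant of $\nabla f$ within distance $1$ of $\mathcal D$. For $x,x'\in\mathcal D$ and $d=\nabla f(x)-\nabla f(x')$, we have the standard inequalities
$$\frac{\|d\|^2}{2L}\le f(x)-f(x')-\nabla f(x')^T(x-x')\le\frac L2\|x-x'\|^2,\qquad \|d\|^2\le L\,d^T(x-x').\tag{1}$$
The letter $C$ denotes constants that depend only on $f$ and $\mathcal D$, and may change from line to line.

**An approximate implicit step.** Our methods have a parameter $\theta\in\{1/4,1/5,\dots\}$, and we set $N=\theta^{-10}$. Let $Q(u)=q+\lambda u$, with $\lambda>0$, map $\mathcal D$ into itself. Starting from the current iterate $u_0$ (any point of $\mathcal D$ would do), run
$$u_{t+1}=\frac{t}{t+2}u_t+\frac2{t+2}\mathrm{LMO}(Q(u_t)),\qquad t=0,\dots,N-1,$$
and put $\mathrm{Imp}(Q)=u_N$. This is a convex combination of the $N$ new atoms only.

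This is (FW) applied to $f\circ Q$. If $\bar u$ minimizes $f\circ Q$ over $\mathcal D$, then Theorem 1 of Jaggi (2013) and the optimality condition give
$$f(Q(\mathrm{Imp}(Q)))-f(Q(\bar u))\le2L\lambda^2\theta^{10},\qquad \bar u\in S(\nabla f(Q(\bar u))).\tag{2}$$
For $Q(u)=(1-\lambda)x+\lambda u$, the point $Q(\bar u)$ is a backward Euler step from $x$.

**Regular problems.** We call a problem *regular* if there are a minimizer $x^*$, a subspace $T$ and constants $\rho,C>0$ for which the following hold. In the first two conditions, $g$ is any vector with $\|g-g^*\|\le\rho$.

- **(R1)** $\operatorname{dist}(s-x^*,T)\le C\|g-g^*\|$ for all $s\in S(g)$.
- **(R2)** If $S(g)$ meets $B(x^*,\rho)$, then $\operatorname{dist}(x^*+t,S(g))\le C\|g-g^*\|$ for all $t\in T$ with $\|t\|\le\rho$.
- **(R3)** $\|x-x'\|\le C\big(\|\nabla f(x)-\nabla f(x')\|+\operatorname{dist}(x-x',T)\big)$ for all $x,x'\in\mathcal D\cap B(x^*,\rho)$.

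Here $T$ consists of the directions of the optimal face. Condition (R3) asks $f$ to be curved along that face.

**Proposition 2.1.** *Let $\mathcal D$ be compact, convex and semialgebraic, and let $f$ be convex and $C^2$. For Lebesgue-almost every $b\in\mathbb R^n$, minimizing $f(x)+b^Tx$ over $\mathcal D$ is a regular problem.*

The proof is in Appendix A. The result covers polytopes, bounded spectrahedra and their projections, and it does not assume strong convexity.

**Low-rank optimization.** Regularity can also be checked directly. Let $\mathcal D=\{X\succeq0:\operatorname{tr}X=1\}$, or let $\mathcal D$ be a nuclear norm ball with $g^*\ne0$. *Strict complementarity* means that $m=\operatorname{rank}x^*$ equals the multiplicity of the smallest eigenvalue of $g^*$ in the first case, and of its largest singular value in the second. Then $x^*$ lies in the relative interior of $F=S(g^*)$, and we take $T=\operatorname{span}(F-x^*)$.

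For $g$ near $g^*$, perturbation theory for the $m$ extreme eigenvectors or singular vectors (Stewart & Sun, 1990) gives orthogonal matrices $U,V$ within $C\|g-g^*\|$ of the identity such that $S(g)\subset UFV^T$. Equality holds if $S(g)$ contains a matrix of rank $m$. This gives (R1) and (R2).

For $C^2$ objectives, (R3) holds when $\nabla^2f(x^*)$ is injective on $T$; see the end of Appendix A. For least squares objectives, including matrix completion, this injectivity follows from uniqueness of $x^*$.

## 3 Continuous time Frank-Wolfe

This section studies the set along which the flow slides. We work under either of two hypotheses:

- **(a)** the problem is regular; or
- **(b)** (R2) holds and $f$ is strongly convex on $\mathcal D$.

In case (b), (R3) holds without its last term. Define the *sliding set* and the distance to it by
$$\Sigma=\{p\in\mathcal D:\ \|p\|\le\rho/L,\ S(\nabla f(p))\cap B(0,\rho)\ne\emptyset\},\qquad\delta(x)=\operatorname{dist}(x,\Sigma).$$
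The set $\Sigma$ is compact and contains $0$. Hence a point of $\Sigma$ nearest to $x$ has norm at most $2\|x\|$.

**Lemma 3.1.** *For all $x\in\mathcal D$, $\|x\|^2\le Cf(x)$.*

*Proof.* Case (b) is immediate. In case (a), take $e\perp T$ with $\|e\|\le\rho$, and $s\in S(g^*+e)$. Since $g^{*T}s\ge0$, (R1) gives
$$(g^*+e)^Tx\ge(g^*+e)^Ts\ge-C\|e\|^2.$$
Choose $e$ to be a small fixed negative multiple of the projection of $x$ on $T^\perp$. This yields $g^{*T}x\ge\operatorname{dist}(x,T)^2/C$.

By (1), $f(x)\ge g^{*T}x+\|\nabla f(x)-g^*\|^2/(2L)$. Now (R3) proves the claim for $\|x\|\le\rho$, and convexity extends it to $\mathcal D$. ∎

### 3.1 An implicit step lands on the sliding set

**Lemma 3.2.** *There is $c_0>0$ with the following property. Suppose that $Q(u)=q+\lambda u$ maps $\mathcal D$ into itself, and that*
$$\|q\|\le c_0,\qquad\lambda\le c_0,\qquad\delta(q)\le c_0\lambda .$$
*Then $\bar p=Q(\bar u)\in\Sigma$ and*
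$$\|Q(\mathrm{Imp}(Q))-\bar p\|\le C\lambda(\theta^5+\xi),$$
*where $\xi=\|q\|+\lambda$ in case (a) and $\xi=0$ in case (b).*

*Proof.* The constants below do not depend on $c_0$. Let $p\in\Sigma$ be nearest to $q$. By (R2) there is $s\in S(\nabla f(p))$ with $\|s\|\le C\|q\|$. Put $e=Q(s)-p$. Then
$$\|e\|\le Cc_0\lambda,\qquad \bar p-p=e+\lambda(\bar u-s).$$
Let $d=\nabla f(\bar p)-\nabla f(p)$. Optimality of $\bar u$ and of $s$ gives $d^T(\bar u-s)\le0$. By (1), $\|d\|^2\le Ld^Te$, so $\|d\|\le L\|e\|$.

Write $u=\mathrm{Imp}(Q)$. In case (a), all points of $Q(\mathcal D)$ have norm at most $\xi$, so (R1) shows that $\bar u$ and $u$ lie within $C\xi$ of $T$. The same is true of $s$. Hence, in both cases, (R3) gives
$$\|\bar p-p\|\le C(\|e\|+\lambda\xi)\le Cc_0\lambda .$$
It follows that $\|\bar u\|\le Cc_0$. Also $\|\bar p\|\le2c_0$, so $\bar p\in\Sigma$ when $c_0$ is small.

Finally, $\nabla f(\bar p)^T(u-\bar u)\ge0$. Thus (1) and (2) give $\|\nabla f(Q(u))-\nabla f(\bar p)\|\le2L\lambda\theta^5$. Another application of (R3) finishes the proof. ∎

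### 3.2 The sliding set is transversal to the optimal face

**Lemma 3.3.** *After decreasing $c_0$, all $x,x'$ of norm at most $c_0$ satisfy*
$$\|x-x'\|\le C\big(\operatorname{dist}(x-x',T)+\delta(x)+\delta(x')\big).$$

*Proof.* Passing to nearest points, it suffices to treat $p,p'\in\Sigma$ of norm at most $2c_0$. Let $d=\nabla f(p)-\nabla f(p')$, and take $t\in T$ with $\|t\|=\rho$.

By (R2), there are $s\in S(\nabla f(p))$ within $Cc_0$ of $t$, and $s'\in S(\nabla f(p'))$ within $Cc_0$ of $0$. Since $d^T(s-s')\le0$, we obtain $d^Tt\le Cc_0\|d\|$. So the projection of $d$ on $T$ has norm at most $Cc_0\|d\|$. By (1),
$$\|d\|\le L\big(Cc_0\|p-p'\|+\operatorname{dist}(p-p',T)\big).$$
Insert this in (R3), and absorb the term containing $c_0$. ∎

## 4 Runge-Kutta multistep methods

### 4.1 A one-step method

The method **FW-RK**$(\theta)$ starts with $x^{(0)}=\mathrm{Imp}(\mathrm{id})$. At step $j=0,1,\dots$ it sets
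$$\alpha=(1-\theta/4)^j,\qquad\eta=\theta^7\alpha^2,$$
and performs three operations.

1. *Settle.* Set $y=x^{(j)}$. For $i=0,\dots,2j+6$, let $\lambda=\theta^{i+2}\alpha$ and $Q(u)=(1-\lambda)y+\lambda u$, and update $y\leftarrow Q(\mathrm{Imp}(Q))$.
2. *Measure.* For $i=0,\dots,j+1$, let $\beta=\theta^i$ and update
$$z\leftarrow(1-\beta)z+\beta\,\mathrm{Imp}\big(u\mapsto(1-\eta)y+\eta((1-\beta)z+\beta u)\big).$$
3. *Advance.* Set $x^{(j+1)}=(1-\theta)y+\theta z$.

The initial value of $z$ is irrelevant, since $\beta=1$ when $i=0$. Step $j$ is an explicit RK step with $(3j+9)N$ stages, and it stores a constant number of vectors.

The first loop moves $y$ very close to $\Sigma$. The second finds a direction $z-y$ that keeps it close to $\Sigma$. Lemma 3.3 then forces this direction to be short, although $z$ consists entirely of new atoms.

### 4.2 A method that reuses atoms

On a polytope without strict complementarity, (R1) fails. The oracle can return a vertex outside the optimal face arbitrarily close to $x^*$. Our remedy is to measure velocities at a separate *anchor* point, into which earlier atoms are mixed with tiny weights. This makes each unwanted atom strictly suboptimal near the anchor, without ever identifying it.

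The method **FW-MS** takes a nonincreasing sequence $\theta_1,\theta_2,\dots$. At step $k\ge1$, write $\theta=\theta_k$. Let $v_1,\dots,v_m$ be the atoms *recorded* in earlier steps, in order and with repetitions.

1. *Anchor.* Set $a_0=\mathrm{Imp}(\mathrm{id})$. For $i=1,\dots,m$, let $\lambda_i=\theta^{3i}$ and
$$Q_i(u)=(1-\lambda_i-\theta\lambda_i)a_{i-1}+\theta\lambda_iv_i+\lambda_iu,\qquad a_i=Q_i(\mathrm{Imp}(Q_i)).$$
If $\theta_k=\theta_{k-1}$, continue the existing sequence $a_i$ instead of rebuilding it. Put $\eta=\theta^{3m+3}$ and
$$M(w,z)=(1-2\eta)a_m+\eta w+\eta z .$$
2. *Rounds.* Set $x=\mathrm{Imp}(\mathrm{id})$. For $j=0,\dots,2^k-1$, let $\alpha=(1-\theta/4)^j$ and update
$$\begin{aligned}
y&\leftarrow(1-\theta\alpha)x+\theta\alpha\,\mathrm{Imp}\big(u\mapsto(1-\theta\alpha)x+\theta\alpha u\big),\\
w&\leftarrow(1-\alpha)w+\alpha\,\mathrm{Imp}\big(u\mapsto M((1-\alpha)w+\alpha u,\ y)\big),\\
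z&\leftarrow(1-\alpha)z+\alpha\,\mathrm{Imp}\big(u\mapsto M(w,\ (1-\alpha)z+\alpha u)\big),\\
x&\leftarrow(1-\theta)y+\theta z .
\end{aligned}$$
Record every atom returned in the updates of $w$ and $z$.
3. *Output.* Set $x^{(k)}=x$.

Atoms are recorded by their position in the run, so this method is also predetermined. If $\theta_k$ is constant, each recorded atom can be fed immediately to a second copy of the anchor, and a constant number of vectors suffices. Otherwise the list of recorded atoms must be stored.

## 5 RK convergence behavior

Below, $\omega$ is any positive nondecreasing function tending to infinity. The thresholds $\theta_0$ depend only on $f$ and $\mathcal D$, and not on the starting point or the tie-breaking.

### 5.1 FW-RK beats every polynomial rate on regular problems

**Theorem 5.1.** *For every regular problem there is $\theta_0>0$ such that, for $\theta\le\theta_0$, FW-RK$(\theta)$ satisfies*
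$$f(x^{(j)})-f^*\le\theta^6(1-\theta/4)^{2j}\qquad\text{for all }j\ge0.$$
*Its error after $K\ge N$ calls is at most $\exp(-\theta^6\sqrt K/7)$.*

The proof is in Appendix B. Restarts remove the need to know $\theta_0$.

**Corollary 5.2.** *There is a predetermined RK method, depending only on $\omega$ and storing a constant number of vectors, whose error on every regular problem is at most*
$$\exp(-\sqrt K/\omega(K))$$
*for all sufficiently large $K$. In particular, this holds for every compact convex semialgebraic $\mathcal D$, every convex $C^2$ function $f$, and almost every objective $f(x)+b^Tx$.*

*Proof.* Let step $\ell=1,2,\dots$ consist of $2^\ell$ calls of FW-RK$(\theta_\ell)$, started at the current iterate. Choose $\theta_\ell\to0$ so slowly that, for large $\ell$,
$$\theta_\ell^{-10}\le2^\ell,\qquad14\,\theta_\ell^{-6}\le\omega(2^\ell).$$
After $K$ calls, the last completed step satisfies $2^\ell\le K<2^{\ell+2}$. For large $K$, Theorem 5.1 bounds its error by $\exp(-\theta_\ell^6\sqrt K/14)$. The last assertion follows from Proposition 2.1. ∎

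### 5.2 On polytopes, FW-MS needs no strict complementarity

Let $\mathcal D$ be a polytope, and let
$$f(x)=h(Ax)+b^Tx,\tag{3}$$
where $h$ is convex with locally Lipschitz gradient and is strongly convex on $A\mathcal D$. This includes least squares and logistic regression over the $\ell_1$ ball. The minimizer need not be unique, but $g^*$ is.

Call a vertex *degenerate* if it belongs to $S(g^*)$ but has positive weight in no convex representation of any minimizer. Let $\nu$ be the number of degenerate vertices. Strict complementarity is the case $\nu=0$.

**Theorem 5.3.** *For every polytope and every objective of the form (3), there is $\theta_0>0$ with the following property. Among the steps of FW-MS with $\theta_k\le\theta_0$, all but at most $\nu$ satisfy*
$$f(x^{(k)})-f^*\le\exp(-\theta_k2^{k-1}).$$
*If $\theta_k=\theta\le\theta_0$ is constant, there are at most $\min\{\nu,n\}$ exceptions.*

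The proof is in Appendix C.

**Corollary 5.4.** *Consider the problems of Theorem 5.3.*

1. *With constant $\theta\le\theta_0$, the error of FW-MS after $K$ calls is at most $\exp(-\theta^{21}K/24)$, provided that the last completed step exists and is not exceptional.*
2. *There is a sequence $\theta_k$, depending only on $\omega$, for which the error on each such problem is at most $\exp(-K/\omega(K))$ for all sufficiently large $K$.*

*Proof.* Write $N_k=\theta_k^{-10}$. At step $k$ we have $m\le2N_k2^k$, so this step makes at most
$$2N_k+3N_k2^k+2N_k^22^k\le3N_k^22^k$$
calls. The same bound holds when atoms are fed to the anchor immediately.

If $k$ is the last completed step, then $2^k\le K\le12N_{k+1}^22^k$. Hence $\theta_k2^{k-1}\ge\theta_{k+1}^{21}K/24$, which proves the first claim. For the second, choose $\theta_k\to0$ with $24\,\theta_{k+1}^{-21}\le\omega(2^k)$ for large $k$, and recall that only finitely many steps are exceptional. ∎

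### 5.3 What cannot be improved on polytopes

The proofs of the next three statements are in Appendix D. The first shows that tuning Euler's method cannot reproduce Corollary 5.4.

**Proposition 5.5.** *Let $\mathcal D=\operatorname{conv}\{(\pm1,0),(\pm2,1)\}$, $f(x)=\|x\|^2/2$ and $x^{(0)}=(0,1)$. For all step sizes in $[0,1]$, however they are chosen, (FW) satisfies*
$$f(x^{(k)})-f^*\ge\frac1{2(4k+1)^2}.$$

The second shows that the count $\nu$ in Theorem 5.3 is sharp, and that the exceptions can occur arbitrarily late.

**Proposition 5.6.** *Let $\mathcal D=\operatorname{conv}\{0,e_1,\dots,e_\nu\}$ and $f(x)=\|x\|^2/2$, and start at $0$. Take any predetermined method and any $\nu$ of its iterates, formed after $K_1,\dots,K_\nu$ calls, that give the starting point weight at most $1/2$. Under some tie-breaking, these iterates have errors at least $1/(8K_i^2)$, simultaneously for all $i$.*

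The weight condition holds for all late iterates of any method that converges when minimizing $x^2$ over $[0,1]$ from $x=1$. The third statement shows that $\omega$ cannot be bounded in Corollary 5.4.

**Proposition 5.7.** *For every predetermined method and every $c>0$, there are a simplex and a strongly convex quadratic on which the error exceeds $e^{-cK}$ for all sufficiently large $K$.*

## 6 Discussion

For the problem classes above, the slowness of Frank-Wolfe is a discretization effect that an explicit scheme can remove. The scheme needs no line search, away step or active set. It has to resolve the sliding motion of the flow, which the classical order conditions for smooth vector fields do not address.

Our results concern rates rather than practical performance. We have not optimized the exponents of $\theta$, we assume exact arithmetic, and we report no experiments. The thresholds can depend on the dimension, consistently with the $\Omega(1/K)$ bound for $K$ below the dimension (Jaggi, 2013). We do not know whether $\sqrt K$ is optimal in Corollary 5.2, or whether regularity can be dropped on curved sets as it can on polytopes.

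## References

- Bach, F. (2021). On the effectiveness of Richardson extrapolation in data science. *SIAM J. Math. Data Sci.*
- Bianchi, P., Hachem, W., Schechtman, S. (2024). Stochastic subgradient descent escapes active strict saddles on weakly convex functions. *Math. Oper. Res.*
- Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.
- Bolte, J., Daniilidis, A., Lewis, A. S. (2011). Generic optimality conditions for semialgebraic convex programs. *Math. Oper. Res.*
- Charnes, A. (1952). Optimality and degeneracy in linear programming. *Econometrica.*
- Chen, Z., Lee, M., Sun, Y. (2021). Continuous time Frank-Wolfe does not zig-zag, but multistep methods do not accelerate. arXiv:2106.05753.
- Chen, Z., Sun, Y. (2023). Reducing discretization error in the Frank-Wolfe method. *AISTATS.*
- Davis, D., Jiang, L. (2025). A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth. *Found. Comput. Math.*
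- Doikov, N., Nesterov, Y. (2023). Affine-invariant contracting-point methods for convex optimization. *Math. Program.*
- Drusvyatskiy, D., Ioffe, A. D., Lewis, A. S. (2016). Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.*
- Frank, M., Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Res. Logist. Quart.*
- Garber, D. (2025). A randomized linearly convergent Frank-Wolfe-type method for smooth convex minimization over the spectrahedron. arXiv:2503.01441.
- Garber, D. (2026). Linear convergence of a Frank-Wolfe-type method over the spectrahedron without strict complementarity. arXiv:2608.09569.
- Garber, D., Hazan, E. (2016). A linearly convergent variant of the conditional gradient algorithm under strong convexity. *SIAM J. Optim.*
- Gear, C. W., Kevrekidis, I. G. (2003). Projective methods for stiff differential equations. *SIAM J. Sci. Comput.*
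- Goffin, J.-L. (1977). On convergence rates of subgradient optimization methods. *Math. Program.*
- Halbey, J., Welzel, K., Pokutta, S. (2027). Logarithmic oracle complexity for convex minimization with linear oracles. arXiv:2612.41315.
- Jaćimović, M., Geary, A. (1999). A continuous conditional gradient method. *Yugoslav J. Oper. Res.*
- Jaggi, M. (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML.*
- Lacoste-Julien, S., Jaggi, M. (2015). On the global linear convergence of Frank-Wolfe optimization variants. *NIPS.*
- Pokutta, S. (2026). Frank-Wolfe beyond 1/t convergence. arXiv:2604.28006.
- Stewart, G. W., Sun, J.-G. (1990). *Matrix Perturbation Theory.* Academic Press.
- Wirth, E., Kerdreux, T., Pokutta, S. (2023). Acceleration of Frank-Wolfe algorithms with open-loop step-sizes. *AISTATS.*
- Wirth, E., Peña, J., Pokutta, S. (2023). Accelerated affine-invariant convergence rates of the Frank-Wolfe algorithm with open-loop step-sizes. arXiv:2310.04096.

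## A Generic regularity

We use two published facts.

**Projection formula** (Bianchi, Hachem & Schechtman, 2024). Let $\sigma:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. There is a finite partition of $\mathbb R^n$ into semialgebraic $C^2$ submanifolds, on each of which $\sigma$ is $C^2$, with the following property. For each piece $\mathcal M$ and each $g^*\in\mathcal M$, there is $C$ such that
$$\|P_{T_{g^*}\mathcal M}\,s-\nabla_{\mathcal M}\sigma(g^*)\|\le C\|g-g^*\|\tag{4}$$
for all $g\notin\mathcal M$ near $g^*$ and all Clarke subgradients $s$ of $\sigma$ at $g$. Here $P$ denotes orthogonal projection and $\nabla_{\mathcal M}$ the gradient along $\mathcal M$.

**Frontiers** (Bochnak, Coste & Roy, 1998, Section 2.8). For a nonempty semialgebraic set $Y$, the frontier $\overline Y\setminus Y$ has smaller dimension than $Y$.

*Proof of Proposition 2.1.* Apply the first fact to the concave function $\sigma(g)=\min_{s\in\mathcal D}g^Ts$, whose Clarke subdifferential is $S(g)$. For $g\in\mathcal M$, put
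$$H(g)=\nabla_{\mathcal M}\sigma(g)+(T_g\mathcal M)^\perp .$$
If $s\in S(g)$, the function $g'\mapsto s^Tg'-\sigma(g')$ is minimized at $g$, so $s\in H(g)$. Thus
$$\Gamma_{\mathcal M}=\{(g,s):g\in\mathcal M,\ s\in S(g)\}\ \subset\ E_{\mathcal M}=\{(g,s):g\in\mathcal M,\ s\in H(g)\}.$$
The set $E_{\mathcal M}$ is a semialgebraic $C^1$ manifold of dimension $n$.

Let $Z$ be the union of the frontiers of all the sets $\Gamma_{\mathcal M}$ and $E_{\mathcal M}\setminus\Gamma_{\mathcal M}$. Then $\dim Z<n$. The map $\Psi(g,s)=g-\nabla f(s)$ is $C^1$, so $\Psi(Z)$ has measure zero. By Sard's theorem, so does the set of critical values of each restriction $\Psi|_{E_{\mathcal M}}$. Fix $b$ outside all these null sets.

Let $x^*$ minimize $f(x)+b^Tx$ over $\mathcal D$, and put $g^*=\nabla f(x^*)+b$. Then $(g^*,x^*)\in\Gamma_{\mathcal M}$ for some $\mathcal M$, and $\Psi(g^*,x^*)=b$. This point is not in $Z$, so the graph of $S$ coincides with $E_{\mathcal M}$ in a neighborhood of it.

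Set $T=(T_{g^*}\mathcal M)^\perp$, so that $H(g^*)=x^*+T$. Since $\mathcal M$ and $\sigma|_{\mathcal M}$ are $C^2$, the following holds for $g\in\mathcal M$ near $g^*$: on bounded sets, each point of $H(g)$ is within $C\|g-g^*\|$ of $x^*+T$, and conversely. This proves (R1) for $g\in\mathcal M$, and (4) proves it for $g\notin\mathcal M$.

For (R2), suppose that $\rho$ is small, $\|g-g^*\|\le\rho$, and $S(g)$ meets $B(x^*,\rho)$. Then $g\in\mathcal M$. For $t\in T$ with $\|t\|\le\rho$, the point of $H(g)$ nearest to $x^*+t$ is within $C\|g-g^*\|$ of it. That point lies in the neighborhood above, so it belongs to $S(g)$.

For (R3), note that $(0,t)$ is tangent to $E_{\mathcal M}$ for each $t\in T$, and that $D\Psi(0,t)=-\nabla^2f(x^*)t$. As $b$ is a regular value and $\dim E_{\mathcal M}=n$, the Hessian is injective on $T$. Therefore
$$\|v\|\le C\big(\|\nabla^2f(x^*)v\|+\operatorname{dist}(v,T)\big)\qquad\text{for all }v.$$
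Continuity of the Hessian now gives (R3) near $x^*$. ∎

## B Positive Runge-Kutta convergence result

*Proof of Theorem 5.1.* Write $r=r_j=\theta^3(1-\theta/4)^j$, so that $r=\theta^3\alpha$ and $\eta=\theta r^2$. Note that $\theta^j\le\alpha$. We show by induction that $f(x^{(j)})\le r_j^2$ when $\theta$ is small. For $j=0$ this follows from (2).

*Settling.* In each update, $f(Q(0))=f((1-\lambda)y)\le f(y)$ by convexity. Summing (2) over the loop shows that, throughout it,
$$f(y)\le(1+C\theta^8)r^2\le 2r^2.\tag{5}$$
By Lemma 3.1, $\|y\|\le Cr$.

We claim that each update ends with $\delta(y)\le C\theta^2\lambda$. Before the first update, $\delta(y)\le\|y\|\le C\theta\lambda$. Before each later update, the same bound on $\delta(y)$ follows from the claim for the preceding one. Hence
$$\delta(Q(0))\le\delta(y)+\lambda\|y\|\le C\theta\lambda\le c_0\lambda .$$
Lemma 3.2 applies with $\xi\le C\theta^2$ and proves the claim, with a constant that does not grow along the loop. At the end,
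$$\delta(y)\le C\theta^{2j+10}\alpha\le C\eta r.\tag{6}$$

*Measuring.* Every query in this loop is within $\eta$ of $y$, and $z$ is a convex combination of the atoms returned. By (R1), $\operatorname{dist}(z,T)\le Cr$. Each such atom $s$, returned at a point $x'$, has $\nabla f(x')^Ts\le0$ because $0\in\mathcal D$. Therefore
$$\nabla f(y)^Tz\le L\eta.\tag{7}$$

We claim that after update $i$,
$$\delta\big((1-\eta)y+\eta z\big)\le C\eta\theta^{i+2},\qquad\|z\|\le C(r+\theta^{i+2}).\tag{8}$$
The map $Q$ in this update has scale $\lambda=\eta\theta^i$, and $\|Q(0)\|\le Cr$. For $i=0$, (6) gives $\delta(Q(0))\le C\eta r\le c_0\lambda$. For $i\ge1$, the preceding instance of (8) gives
$$\delta(Q(0))\le C\eta\theta^{i+1}+\eta\theta^i\|z\|\le C\theta\lambda\le c_0\lambda .$$
Lemma 3.2 yields the first bound in (8). Now apply Lemma 3.3 to $(1-\eta)y+\eta z$ and $y$. With (6), it gives
$$\eta\|z-y\|\le C\big(\eta\operatorname{dist}(z-y,T)+\eta\theta^{i+2}+\eta r\big),$$
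which is the second bound. Again the constants do not depend on $i$. At $i=j+1$ we have $\theta^{i+2}\le r$, so finally $\|z\|\le Cr$.

*Advancing.* Convexity gives $\nabla f(y)^Ty\ge f(y)$. By (1), (5) and (7),
$$f(x^{(j+1)})\le(1-\theta)f(y)+\theta L\eta+\tfrac L2\theta^2\|z-y\|^2\le(1-\theta+C\theta^2)r^2.$$
For small $\theta$ this is at most $(1-\theta/2)r^2\le r_{j+1}^2$, which completes the induction.

For $J\ge1$, computing $x^{(J)}$ takes $N\big(1+\sum_{j<J}(3j+9)\big)\le10NJ^2$ calls. If $x^{(J)}$ is the current iterate after $K$ calls, then $K<10N(J+1)^2$. Its error is therefore at most
$$e^{-\theta(J+1)/2}\le\exp(-\theta^6\sqrt K/7).\qquad\blacksquare$$

## C Positive multistep convergence result

**Reduction to a strongly convex objective.** The map $x\mapsto(Ax,b^Tx)$ sends a run of FW-MS to a run on the image polytope, with objective $(x_1,x_2)\mapsto h(x_1)+x_2$. The image has dimension at most $n$, and its objective has a unique minimizer. The possible atoms are the finitely many images of vertices. We work in the image, normalized as in Section 2.

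Let $G=S(g^*)$, let $F\subset G$ be the smallest face containing $0$, and let $T=\operatorname{span}F$. Every atom in $G\setminus F$ is the image of a degenerate vertex, so there are at most $\nu$ such atoms.

Put $\pi(x)=g^{*T}x$ and $\tilde f=f+\pi^2/2$. The function $\tilde f$ is strongly convex on $\mathcal D$, because $x\mapsto(x_1,\pi(x))$ is injective. Since $0\le\pi\le f$ on $\mathcal D$, we have $f\le\tilde f\le Cf$ there.

For $x$ near $0$, both $S(\nabla f(x))$ and $S(\nabla\tilde f(x))$ lie in $G$. The two gradients differ by a multiple of $g^*$, which vanishes on $G$, so these two sets coincide. Every query analyzed below is within $C\theta$ of $0$, except those in $\mathrm{Imp}(\mathrm{id})$. For the latter, (2) applied to $f$ gives an output with $\tilde f\le C\theta^{10}$. We may thus replace $f$ by $\tilde f$, and we do so from now on.

Choose $\rho$ so that $T\cap B(0,\rho)\subset F$ and every face meeting $B(0,\rho)$ contains $0$, hence contains $F$. Then (R2) holds, and we are in case (b) of Section 3. Moreover, every $p\in\Sigma$ satisfies
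$$\min_{s\in\mathcal D}\nabla f(p)^Ts=0,\qquad\nabla f(p)\perp T.\tag{9}$$

**Lemma C.1.** *For small $\theta$ and any list of atoms $v_1,\dots,v_m$, let $p_i=Q_i(\bar u_i)$ be the exact implicit steps in the construction of the anchor. Then:*

1. *$\|a_m\|\le C\theta^3$ and $\delta(M(0,0))\le C\theta^2\eta$.*
2. *If $v_i\notin F$, then $\nabla f(p_i)^Tv_i\ge\theta\lambda_i/C$.*
3. *Every atom $v$ returned at a point $M(w,z)$, with $w,z\in\mathcal D$, satisfies $0\le\nabla f(p_i)^Tv\le C\theta^3\lambda_i$ for all $i$.*

*Proof.* We have $\|a_0\|\le C\theta^5$ and $\|a_i-a_{i-1}\|\le2\lambda_i$, so $\|a_i\|\le C\theta^3$ for all $i$. Set $p_0=0$ and $\lambda_0=1$. We show inductively that
$$p_i\in\Sigma,\qquad\|a_i-p_i\|\le C\theta^5\lambda_i.\tag{10}$$
Given (10) for $i-1$,
$$Q_i(0)=p_{i-1}+\theta\lambda_iv_i+e_i,\qquad e_i=a_{i-1}-p_{i-1}-(1+\theta)\lambda_ia_{i-1},$$
and $\|e_i\|\le C\theta^2\lambda_i$. Hence $\delta(Q_i(0))\le C\theta\lambda_i$, and Lemma 3.2 gives (10). Since $\eta=\theta^3\lambda_m$, part 1 follows.

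For part 2, choose a unit vector $\ell$ that exposes $F$. Then $\ell^Ts\ge0$ on $\mathcal D$, and there is $\tau>0$ such that $\ell^Tv\ge\tau$ for all atoms $v\notin F$. Put
$$\Delta=p_i-p_{i-1}=\theta\lambda_iv_i+\lambda_i\bar u_i+e_i .$$
Pairing with $\ell$ gives $\|\Delta\|\ge\tau\theta\lambda_i/2$ for small $\theta$.

By (9), $\nabla f(p_i)^T\bar u_i=0$, and $\nabla f(p_{i-1})$ is nonnegative on $v_i$ and $\bar u_i$. If $\mu$ is the strong convexity constant, then
$$\mu\|\Delta\|^2\le\big(\nabla f(p_i)-\nabla f(p_{i-1})\big)^T\Delta\le\theta\lambda_i\nabla f(p_i)^Tv_i+L\|\Delta\|\|e_i\| .$$
For small $\theta$, $L\|e_i\|\le\mu\|\Delta\|/2$. Thus $\nabla f(p_i)^Tv_i\ge\mu\tau^2\theta\lambda_i/8$.

For part 3, the query point $x'=M(w,z)$ satisfies
$$\|x'-p_i\|\le2\eta+2\sum_{l>i}\lambda_l+C\theta^5\lambda_i\le C\theta^3\lambda_i .$$
The upper bound follows from $\nabla f(x')^Tv\le0$, and the lower bound from (9). ∎

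**Lemma C.2.** *For small $\theta=\theta_k$, if all atoms recorded in step $k$ lie in $F$, then $f(x^{(k)})\le\exp(-\theta2^{k-1})$.*

*Proof.* Write $r=\theta^2\alpha$. For a constant $C_1$ chosen below, we show that at the start of each round
$$f(x)\le r^2,\quad w,z\in F,\quad\delta(M(w,z))\le C_1\eta r,\quad\|z\|\le C_1r,\quad\|w\|\le C_1\theta^2.\tag{11}$$
Other constants $C$ will not depend on $C_1$. In the first round $\alpha=1$, so we may take $w=z=0$. Then (11) follows from Lemma C.1 if $C_1$ is large enough.

Assume (11). As $\|x\|\le Cr=C\theta\cdot\theta\alpha$, Lemma 3.2 applies to the update of $y$. Together with (2) and Lemma 3.1, it gives
$$\delta(y)\le C\theta^4r,\qquad f(y)\le(1+C\theta^8)r^2,\qquad\|y\|\le Cr .$$

The update of $w$ has scale $\lambda=\eta\alpha$, and
$$Q(0)=M(w,z)+\eta(y-z)-\eta\alpha w .$$
Thus $\delta(Q(0))\le(3C_1+C)\theta^2\lambda\le c_0\lambda$ for small $\theta$. Also $\|Q(0)\|\le C\theta^3$. By Lemma 3.2, the new value $w^+$ satisfies
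$$\delta(M(w^+,y))\le C\theta^5\eta\alpha\le\eta r .$$

The update of $z$ has the same scale, and $Q(0)=M(w^+,y)+\eta((1-\alpha)z-y)$. The same reasoning gives
$$\delta(M(w^+,z^+))\le\eta r .$$

By hypothesis, $w^+,z^+\in F\subset T$. We apply Lemma 3.3 twice.

- The points $M(w^+,z^+)$ and $M(w^+,y)$ differ by $\eta(z^+-y)$, which is within $C\eta r$ of $T$. Hence $\|z^+\|\le Cr$.
- The points $M(w^+,y)$ and $M(0,0)$ differ by $\eta(w^++y)$, which is also within $C\eta r$ of $T$. Using part 1 of Lemma C.1, we get $\|w^+\|\le C\theta^2$.

Since $r$ shrinks by less than a factor of $2$ per round, the last three bounds in (11) are preserved if $C_1\ge2$ is at least twice these constants.

Finally, let $p\in\Sigma$ be nearest to $y$. By (9), $\nabla f(p)^Tz^+=0$, so $\nabla f(y)^Tz^+\le L\delta(y)\|z^+\|\le C\theta^4r^2$. Therefore
$$f(x^+)\le(1-\theta)f(y)+C\theta^2r^2\le(1-\theta/4)^2r^2$$
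for small $\theta$. This proves (11). After $2^k$ rounds, the error is at most $(1-\theta/4)^{2^{k+1}}\le\exp(-\theta2^{k-1})$. ∎

*Proof of Theorem 5.3.* Choose $\theta_0$ so small that both lemmas hold, and that the lower bound in part 2 of Lemma C.1 exceeds the upper bound in part 3.

Call a step with $\theta_k\le\theta_0$ *spoiled* if it records an atom outside $F$. By Lemma C.2, only spoiled steps can be exceptions. The offending atom lies in $G\setminus F$, because it was returned near $0$. By Lemma C.1, it was not recorded in any earlier step. Hence there are at most $\nu$ spoiled steps.

Now let $\theta_k$ be constant, so that all steps share the same points $p_i$. Choose one offending atom from each spoiled step. Suppose that one of them, $v_i$, lies in the span of those chosen from later steps. There are only finitely many possible atoms, so the coefficients can be taken with $\ell_1$ norm at most $C$. Parts 2 and 3 of Lemma C.1 then give
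$$\theta\lambda_i/C\le\nabla f(p_i)^Tv_i\le C\theta^3\lambda_i ,$$
which is impossible after decreasing $\theta_0$. The chosen atoms are therefore linearly independent, and there are at most $n$ of them. ∎

## D Negative convergence results

*Proof of Proposition 5.5.* For $x=(x_1,x_2)\in\mathcal D$, let
$$\psi(x)=\max\{x_2,\ (3x_2+|x_1|)/4\}\le\|x\| .$$
Consider a step of size $\gamma$ from a point $x$ with $\psi(x)>0$. By symmetry, assume $x_1\ge0$. There are two cases.

If the oracle returns $(-2,1)$, then $x_1\ge x_2$, so $\psi(x)=(3x_2+x_1)/4$. Hence
$$\psi(x^+)\ge\frac{3x_2^++x_1^+}4=(1-\gamma)\psi(x)+\frac\gamma4\ge\min\{\psi(x),1/4\}.$$

Otherwise it returns one of $(\pm1,0)$, and $x_1\le x_2=\psi(x)$. Then $x_2^+=(1-\gamma)x_2$ and $|x_1^+|\ge\gamma-(1-\gamma)x_2$. Hence
$$\psi(x^+)\ge\max\{(1-\gamma)x_2,\ \gamma/4\}\ge\frac{x_2}{1+4x_2}.$$

In both cases $1/\psi(x^+)\le1/\psi(x)+4$. Since $\psi(x^{(0)})=1$, we obtain $\|x^{(k)}\|\ge1/(4k+1)$. ∎

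*Proof of Proposition 5.6.* For each chosen iterate, select a call whose atom has weight at least $1/(2K_i)$ in that iterate. Answer the selected calls with distinct vertices $e_l$, and answer all other calls with $0$.

These answers are valid. Every query $x$ is nonnegative, so $\min_{s\in\mathcal D}x^Ts=0$, and $x_l=0$ until $e_l$ has been returned. The $i$th chosen iterate then has a coordinate of size at least $1/(2K_i)$. ∎

*Proof of Proposition 5.7.* Choose $n$ with $cn/2>\log(n+1)$. Fix a full-dimensional simplex $\mathcal D\subset\mathbb R^n$ and a starting point, and let $f(x)=\|x-p\|^2$ with $p\in\mathcal D$.

After $K$ calls, the current iterate takes at most $(n+1)^K$ possible values, whatever $p$ is. So the set of $p$ for which the error can be at most $e^{-cK}$ has volume $O\big((n+1)^Ke^{-cnK/2}\big)$. These volumes are summable over $K$. By the Borel-Cantelli lemma, for almost every $p\in\mathcal D$ the error exceeds $e^{-cK}$ for all large $K$. ∎
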